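# The Limits of Fast and Furious Symmetric Learning: Rock-Paper-Scissors with Chords

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazarsfeld, Piliouras, Sim and Wibisono proved $O(\sqrt T)$ regret for Fictitious Play and large-stepsize Gradient Descent under symmetric learning on weighted $n$-dimensional Rock-Paper-Scissors, whose actions form a directed cycle. We determine how far this guarantee extends. When $c$ chords are added to the cycle, the worst-case regret exponent of Fictitious Play is exactly
$$1-\frac{1}{\min\{c+2,\ \lceil n/2\rceil\}}.$$
The upper bound also holds for Gradient Descent with *every* constant stepsize, which for $c=0$ settles a question left open in that work. We then give two lower bounds that involve no ties and hold for both algorithms on open sets of initializations. A single chord in the five-action cycle produces regret $\Theta(T^{2/3})$, and no smaller symmetric game does so. A game with $20k+3$ actions produces regret $\Theta(T^{k/(k+1)})$. The best previous tie-free construction needed quadratically many actions.

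## 1 Introduction

Fictitious Play (FP) and Gradient Descent (GD) with a constant stepsize can have linear regret against an adversary, but they do better against themselves in a zero-sum game. Robinson (1951) showed that the FP dynamics of Brown (1951) converge, and Karlin (1959) conjectured a rate corresponding to $O(\sqrt T)$ regret. Daskalakis and Pan (2014) refuted the conjecture under adversarial tiebreaking. Abernethy et al. (2021) confirmed it for diagonal matrices under lexicographic tiebreaking. For GD, Bailey and Piliouras (2019) obtained $O(\sqrt T)$ regret in $2\times2$ games.

Lazarsfeld et al. (2025) found a high-dimensional setting in which both algorithms are fast: symmetric learning on weighted Rock-Paper-Scissors (RPS) matrices. Their FP bound allows any tiebreaking rule. Their GD bound needs a large stepsize and a generic initialization. They asked about smaller stepsizes and proposed studying other symmetric games.

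On the other hand, some symmetric games are slow even without ties. Wang (2025) built a $10\times10$ game with regret $\Theta(T^{2/3})$. Abernethy et al. (2026) obtained $\Theta(T^{1-1/k})$ with $(k+1)^2-5$ actions, and also report $\Theta(T^{2/3})$ with seven. They asked whether linearly many actions suffice, and which structural properties guarantee Karlin's rate. The recursive games are far from a cycle. How much can be added to RPS before its guarantee fails, and how quickly does it deteriorate?

**Our Contributions.** We measure the distance from RPS by the number $c$ of *chords*, meaning nonzero payoffs between pairs of actions that are not adjacent on the cycle. Put $k=\min\{c+1,\lfloor (n-1)/2\rfloor\}$. Under symmetric learning we prove the following.

- (Theorem 1) FP with any tiebreaking rule and GD with any constant stepsize have regret $O(T^{k/(k+1)})$ from every initialization.
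- (Theorem 2) For every $n$ and $c$, FP attains this bound on an unweighted game under a suitable tiebreaking rule.
- (Theorem 3) On a five-action RPS matrix with one chord, both algorithms have regret $\Theta(T^{2/3})$, with no ties, on an open set of initializations. Both the number of actions and the number of chords are minimal.
- (Theorem 4) Without ties, the worst-case exponent in dimension $n$ is $1-\Theta(1/n)$ for both algorithms. This answers the first question of Abernethy et al. (2026).

Several of our techniques have antecedents. Theorem 1 refines Robinson's induction over time windows. Theorem 2 uses nested executions with padding, following Daskalakis and Pan. Repeatedly resetting an inner RPS spiral is Wang's idea. Resetting by an early and a late group of actions, with payoffs found by matching polynomial coefficients, is due to Abernethy et al. (2026). The new ingredient in Theorem 4 is a four-action gadget that repeats a trajectory exactly, so that their more expensive kind of reset is needed only once.

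## 2 Preliminaries

Let $\Delta_n$ be the probability simplex, $\mathbf 1$ the all-ones vector, and $\|A\|=\max_{i,j}|A_{ij}|$. Constants in asymptotic notation may depend on the game and the stepsize.

### 2.1 Symmetric Learning

Let $A=-A^\top\in\mathbb R^{n\times n}$. Both players start at $x^0\in\Delta_n$ and use the same rule. Their common payoff vector satisfies $y^0=0$ and $y^{t+1}=y^t+Ax^t$. For $t\ge1$:

- FP plays a vertex $x^t=e_i$ with $i\in\arg\max_j y^t_j$. As in Lazarsfeld et al. (2025), the tiebreaking rule may depend on the history.
- GD with stepsize $\eta>0$ plays the Euclidean projection of $\eta y^t$ onto $\Delta_n$.

With the *energy* $\Psi(y)=\max_i y_i$, the total regret is $\mathrm{Reg}(T)=2\Psi(y^{T+1})$.

### 2.2 RPS Matrices with Chords

The *dominance graph* of $A$ has an arc $i\to j$ whenever $A_{ji}>0$. It is the strict part of the preference graph of Biggar and Shames (2024). We call $A$ an *RPS matrix with $c$ chords* if, up to relabeling, this graph consists of the cycle $1\to2\to\dots\to n\to1$ and at most $c$ other arcs. The games of Lazarsfeld et al. are the case $c=0$.

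### 2.3 Gaps and Margins

The *gap vector* is $g=\Psi(y)\mathbf 1-y$. FP may play any action of gap zero. Playing $i$ subtracts column $i$ of $A$ from $g$. If an entry becomes negative, $\Psi$ rises, and all gaps rise by the same amount. We call an increase of $\Psi$ a *gain*. Since $A_{ii}=0$, the energy never decreases under FP.

An FP trajectory has *margin* $\mu>0$ if, at every $t\ge1$, all gaps but one are at least $\mu$.

**Lemma 1.** *Suppose FP from $\bar x$ has margin $\mu$, and $\epsilon:=\mu-2\|A\|\,\|x^0-\bar x\|_1>0$. Starting from $x^0$, FP with any tiebreaking rule and GD with any $\eta\ge1/\epsilon$ make the same plays at all $t\ge 1$ as FP from $\bar x$. Their regret differs from its regret by $O(1)$.*

*Proof.* By induction, the payoff vectors differ by the fixed vector $A(x^0-\bar x)$, so the leader $i$ is ahead by at least $\epsilon$. The projection of $\eta y$ is $e_i$ whenever $i$ is ahead by at least $1/\eta$. ∎

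Following Wang (2025), a *setup action* realizes any starting payoff vector $y$, up to a common shift. Add an action $0$ with $A_{i0}=-A_{0i}=y_i-\min_jy_j+1$, and take $x^0=e_0$. Action $0$ then has gap at least $1$ forever.

## 3 A Common Upper Bound for FP and GD

Let $\beta$ be the cyclomatic number of the undirected graph underlying the dominance graph: its edges, minus its vertices, plus its components. An RPS matrix with $c$ chords has $\beta\le c+1$.

**Theorem 1.** *Let $A$ be skew-symmetric, $n\ge3$, and $k=\min\{\beta,\lfloor (n-1)/2\rfloor\}$. From every $x^0\in\Delta_n$, FP with any tiebreaking rule and GD with any $\eta>0$ satisfy $\mathrm{Reg}(T)=O(T^{k/(k+1)})$.*

In particular, GD has $O(\sqrt T)$ regret on every RPS matrix for every constant stepsize.

**Proof Sketch.** Both algorithms play only actions of bounded gap. On a cycle, cut time into windows of length $w$. A window that uses every action ends with energy $O(w)$. A window that misses an action lives on an acyclic graph and gains $O(1)$. The total is $O(w+T/w)$. Each further independent cycle adds one level to this argument. The full proof is in Appendix A.

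## 4 Analysis of Fictitious Play on RPS with Chords

**Theorem 2.** *Let $n\ge3$ and $1\le k\le (n-1)/2$. There are an $n$-dimensional RPS matrix with $k-1$ chords and entries in $\{0,\pm1\}$, a vertex initialization, and a tiebreaking rule for which FP has $\mathrm{Reg}(T)=\Theta(T^{k/(k+1)})$.*

Together, Theorems 1 and 2 give the exponent stated in the abstract.

**Proof Sketch.** All chords leave one hub, creating $k$ nested cycles. The gap of one action on each cycle limits how long the smaller cycles can run. When that gap reaches zero, ties let us move almost all of the inner gaps outward at no gain. The inner cycles then restart at their fastest rate of energy growth. The full proof is in Appendix B.

## 5 Lower Bounds for FP and GD without Ties

### 5.1 One Chord Suffices

Consider the RPS matrix with weights $(1,1,4,16,4)$ and the chord $3\to1$:
$$A=\begin{pmatrix}0&-1&4&0&4\\ 1&0&-1&0&0\\ -4&1&0&-4&0\\ 0&0&4&0&-16\\ -4&0&0&16&0\end{pmatrix},\qquad \bar x=\tfrac1{10}(2,2,3,2,1).$$

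**Theorem 3.** *For this matrix, let $x^0\in\Delta_5$ satisfy $\|x^0-\bar x\|_1\le10^{-3}$. Then FP meets no tie at any $t\ge1$, GD with any $\eta\ge4$ makes the same plays, and*
$$\mathrm{Reg}(T)=(8+o(1))\,(T/75)^{2/3}.$$

Thus neither theorem of Lazarsfeld et al. survives one chord, whatever tiebreaking rule or stepsize threshold is chosen. By Theorem 1, symmetric learning with at most four actions has $O(\sqrt T)$ regret. Adding a setup action gives a $6\times6$ example with a pure initialization.

**Proof Sketch.** In epoch $j$, play spirals around the triangle $1\to2\to3\to1$ for $2j-4$ loops. It then goes twice around the five-cycle, which shrinks the triangle's gaps by a factor of about $3/7$. The epoch gains $8j$ in $\Theta(j^2)$ steps. The full proof is in Appendix C.

### 5.2 Linearly Many Actions Suffice

**Theorem 4.** *For every $k\ge1$ there are a rational skew-symmetric matrix with $20k+3$ actions, a neighborhood of a vertex of the simplex, and $\eta_0>0$ with the following property. From every initialization in the neighborhood, FP meets no tie at any $t\ge 1$, GD with any $\eta\ge\eta_0$ makes the same plays, and $\mathrm{Reg}(T)=\Theta(T^{k/(k+1)})$.*

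**Proof Sketch.** For a parameter $N$, four new actions can repeat a finite trajectory $N$ times. Nesting $k$ such gadgets gains $\Theta(N^k)$ in $\Theta(N^{k+1})$ steps. The value of $N$ is stored in the gaps, not in the matrix. One further group of $16k+1$ actions replaces $N$ by $2N$ and restarts. The full proof is in Appendix D.

## 6 Discussion and Future Work

The RPS guarantee extends to all constant stepsizes, but each chord costs one step in the sequence of exponents $1/2,2/3,3/4,\dots$, until the dimension bound takes over. For $c\ge2$, our exactly matching lower bound uses ties. We do not know whether GD, or FP without ties, attains the same exponent in terms of $c$. In terms of dimension, Theorems 1 and 4 leave a gap between $2k+1$ and $20k+3$ actions.

## References

- J. Abernethy, K. A. Lai, A. Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. SODA, 2021.
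- J. Abernethy, J. Lazarsfeld, A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
- J. P. Bailey, G. Piliouras. Fast and furious learning in zero-sum games: vanishing regret with non-vanishing step sizes. NeurIPS, 2019.
- O. Biggar, I. Shames. The attractor of the replicator dynamic in zero-sum games. ALT, 2024.
- G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.
- C. Daskalakis, Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. FOCS, 2014.
- S. Karlin. *Mathematical Methods and Theory in Games, Programming, and Economics*. 1959.
- J. Lazarsfeld, G. Piliouras, R. Sim, A. Wibisono. Fast and furious symmetric learning in zero-sum games: gradient descent as fictitious play. COLT, 2025. arXiv:2506.13086.
- J. Robinson. An iterative method of solving a game. *Annals of Mathematics* 54, 1951.
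- Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.

## Appendix A. Proof of Theorem 1

Fix $\delta\ge0$. A *run on $S\subseteq[n]$* starts at an arbitrary vector and follows $y^{t+1}=y^t+Ax^t$, where $x^t\in\Delta_n$ is supported on actions of $S$ with gap at most $\delta$. An action is *played* when it lies in this support.

From time $1$ on, FP is a run with $\delta=0$. GD is a run with $\delta=1/\eta$, because the projection has the form $x_i=(\eta y_i-\lambda)_+\le1$.

Let $F_S(L)$ be the supremum of the change in $\Psi$ over runs on $S$ with at most $L$ steps. Say that $S$ *has exponent* $\theta$ if $F_S(L)=O(L^\theta)$. Write $A_S$ for the principal submatrix on $S$.

We cut runs into windows of $w$ steps, the last possibly shorter. A window *covers* a set if all actions of that set are played in it. Gaps change by at most $2\|A\|$ per step, so
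$$i\text{ is played in a window}\ \Longrightarrow\ g_i\le\delta+2\|A\|w\ \text{ at both ends of that window.}\tag{1}$$

### A.1 Three Reductions

**Lemma 2.** *If $v\in S$ has no incoming arc from $S$, then $F_S(L)\le F_{S\setminus\{v\}}(L)+\delta+\|A\|$. In particular, acyclic sets have exponent $0$.*

*Proof.* The coordinate $y_v$ never increases. At the last time $t$ when $v$ is played, $\Psi(y^t)\le y^t_v+\delta\le\Psi(y^0)+\delta$. After one more step, the run is on $S\setminus\{v\}$. ∎

Call a nonempty $K\subseteq S$ an *anchor* of $S$ if $\min_{i\in K}(Az)_i\le0$ for every $z\ge0$ supported in $S$.

**Lemma 3.** *Let $r\ge1$, and let $\mathcal K$ be a family of anchors of $S$. If every subset of $S$ containing no member of $\mathcal K$ has exponent $1-1/r$, then $S$ has exponent $1-1/(r+1)$.*

*Proof.* Let $t$ be the end of the last window that covers some $K\in\mathcal K$, or $t=0$ if there is none. In the first case some $i\in K$ has $y_i^t\le y_i^0$. By (1), $\Psi(y^t)-\Psi(y^0)\le\delta+2\|A\|w$. Each later window gains $O(w^{1-1/r})$. Take $w=\lceil L^{r/(r+1)}\rceil$. ∎

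**Lemma 4.** *Suppose $A_S$ has no nonzero nonnegative kernel vector, and all proper subsets of $S$ have exponent $\theta>0$. Then $S$ has exponent $\theta$.*

*Proof.* Let $\mathrm{osc}$ denote the largest coordinate minus the smallest. If $z$ is a distribution on $S$ and $A_Sz=\lambda\mathbf 1$, then $\lambda=z^\top A_Sz=0$, which is excluded. By compactness, there is $\kappa>0$ with $\mathrm{osc}(A_Sz)\ge\kappa\|z\|_1$ for all $z\ge0$.

Let $s$ be the start of the first window covering $S$, and $t$ the end of the last, if such windows exist. By (1), $\kappa(t-s)\le2\delta+4\|A\|w$. Take $w=\lceil\kappa L/(16\|A\|)\rceil$, so that $t-s\le L/2$ for large $L$. There are $O(1)$ windows outside $[s,t]$, and each misses an action. Hence $F_S(L)\le F_S(\lfloor L/2\rfloor)+O(L^\theta)$, and the claim follows by summing a geometric series. ∎

### A.2 The Cycle Bound

We show by induction on $|S|$ that $S$ has exponent $\beta(S)/(\beta(S)+1)$, where $\beta(S)$ is the cyclomatic number of the graph induced on $S$. Deleting a vertex never increases $\beta(S)$. Deleting a vertex that lies on a cycle strictly decreases it.

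Choose a strongly connected component $K$ with no incoming arc from $S\setminus K$. If $|K|=1$, apply Lemma 2.

Otherwise, for $z\ge0$ supported in $S$, we have $(Az)_K\le A_Kz_K$. Since $z_K^\top A_Kz_K=0$, some coordinate of $A_Kz_K$ is nonpositive. So $K$ is an anchor. Every vertex of $K$ lies on a cycle, so subsets not containing $K$ have smaller cyclomatic number. Apply Lemma 3 with $\mathcal K=\{K\}$ and $r=\beta(S)$.

### A.3 The Dimension Bound

We show by induction on $r$ that $\operatorname{rank}A_S=2r$ implies exponent $r/(r+1)$. The case $r=0$ is Lemma 2.

For $r\ge1$, let $\mathcal K$ consist of the supports of the nonzero nonnegative kernel vectors $v$ of $A_S$. These are anchors, since $v^\top A_Sz=0$. By Lemma 3, it suffices to show that every $R\subseteq S$ containing no member of $\mathcal K$ has exponent $1-1/r$. We use a second induction, on $|R|$.

If $\operatorname{rank}A_R<2r$, the first induction applies. Otherwise $A_R$ has the same rank, and hence the same kernel, as the $S\times R$ submatrix of $A$. So $A_R$ has no nonzero nonnegative kernel vector. For $r\ge2$, apply Lemma 4. For $r=1$, write $A_{ij}=\det(u_i,u_j)$ on $R$, with $u_i\in\mathbb R^2$. The origin is outside the convex hull of the $u_i$, so they lie in an open half-plane. Ordering them by angle shows that $R$ is acyclic, and Lemma 2 applies.

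A singular $A$ has rank at most $2\lfloor(n-1)/2\rfloor$. If $A$ is nonsingular, then $n\ge4$ is even and all proper principal submatrices have rank at most $n-2$. Lemma 4 then gives the same exponent. Since $\mathrm{Reg}(T)\le2\|A\|+2F_{[n]}(T)$, Theorem 1 follows. ∎

## Appendix B. Proof of Theorem 2

### B.1 The Game

Let $m=n-2k+1\ge2$. Take the unit-weight cycle
$$u_0\to p_1\to\dots\to p_m\to u_{k-1}\to v_{k-1}\to u_{k-2}\to\dots\to u_1\to v_1\to u_0,$$
with chords $u_0\to u_i$ for $1\le i<k$. Write $u_k=p_1$ and $v_k=p_m$. Any sequence of plays of zero-gap actions is an execution of FP under some tiebreaking rule.

All gaps will be integers. We use the following moves, the first three only when the gaps being lowered are positive.

- Playing $v_i$ or $p_i$ moves one unit of gap from its successor on the cycle to its predecessor.
- Playing $u_i$, for $1\le i<k$, lowers $g(v_i)$ by one and raises $g(u_0)$ and $g(v_{i+1})$ by one.
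- A *tick* is a play of $u_0$ when $g(u_1),\dots,g(u_k)>0$. It lowers these gaps by one and raises $g(v_1)$ by one.
- A *jump* is a play of $u_0$ when one of these gaps is zero. It gains $1$, leaves these gaps unchanged, raises $g(v_1)$ by two, and raises all other gaps by one.

For $0\le j<k$, let $W_j=\{u_0,u_1,v_1,\dots,u_j,v_j\}$. Call $W_j$ *loaded* if $g(u_0)=0$ and $(g(u_i),g(v_i))=(1,0)$ for $1\le i\le j$. Call it *spent* if $g(u_0)=\dots=g(u_j)=0$. Its *mass* is
$$g(u_0)+\sum_{i=1}^j\big(g(u_i)+(j+1-i)\,g(v_i)\big).$$
Moves in $W_j$ preserve the mass, except that a jump adds $\kappa_j=(j+1)(j+2)/2$.

If $g(u_1)=\dots=g(u_j)=0$, we can *collect*: for $i=1,\dots,j$ in turn, play $u_i$ until $g(v_i)=0$. This puts the whole mass $\mu$ on $u_0$. If $\mu\ge j\ge1$, we can then *distribute*: for $i=1,\dots,j$ in turn, play $v_i$ exactly $\mu-i+1$ times. This leaves $W_{j-1}$ loaded, $g(u_j)=\mu-j+1$, and $g(v_j)=0$.

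### B.2 Energy Growth on the Inner Cycles

**Lemma 5.** *Let $0\le j<k$ and let $R\ge1$ be an integer. Suppose $W_j$ is loaded and $g(u_i)\ge R$ for $j<i\le k$. There is a sequence of moves in $W_j$ that has exactly $R$ ticks, ends with a tick, and leaves $W_j$ spent. Each jump directly follows a tick, and there are $\Gamma_j(R)-1$ jumps, where*
$$b_jR^{j/(j+1)}\le\Gamma_j(R)\le R$$
*for a constant $b_j>0$.*

*Proof.* For $j=0$, tick $R$ times.

For $j\ge1$, a *round of load $\rho$* starts with $W_{j-1}$ loaded, $g(u_j)=\rho$ and $g(v_j)=0$. It runs the sequence for $(j-1,\rho)$, which leaves $W_j$ spent. It then optionally jumps, and finally collects and distributes. With the jump, the next load is $\rho+\kappa_j\Gamma_{j-1}(\rho)$. A round of load $1$ without the jump uses one tick and returns to load $1$.

Let $\rho_1=1$ and $\rho_{i+1}=\rho_i+\kappa_j\Gamma_{j-1}(\rho_i)$. Choose $\ell$ maximal with $\sum_{i\le \ell}\rho_i\le R$. First use up the surplus ticks in rounds of load $1$ without jumps. Then run the rounds of loads $\rho_1,\dots,\rho_\ell$ with jumps, stopping just before the last jump. For $i>j$, the gap $g(u_i)$ changes only at ticks, so it is positive before every tick.

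We obtain $\Gamma:=\Gamma_j(R)=\sum_{i\le \ell}\Gamma_{j-1}(\rho_i)\le R$ and $\rho_{\ell+1}=1+\kappa_j\Gamma$. By maximality and the induction hypothesis,
$$R<\rho_{\ell+1}+\sum_{i\le \ell}\rho_i\le\rho_{\ell+1}+\rho_{\ell+1}^{1/j}\,\Gamma/b_{j-1}=O(\Gamma^{1+1/j}).\qquad∎$$

### B.3 The Outer Cycle

Put $j=k-1$. An epoch starts with $W_j$ loaded and gaps $(q_1,\dots,q_{m-1},0)$ on $p_1,\dots,p_m$, where all $q_i\ge1$. It has three stages.

1. Apply Lemma 5 with $R=q_1$, then jump and collect. The gain is $\Gamma=\Gamma_j(q_1)$. For $1\le i\le j$, the gap of $v_i$ starts and ends at zero. It follows that $u_i$ is played $q_1+(i+1)\Gamma$ times for $0\le i\le j$. Now $g(u_0)=j+\kappa_j\Gamma$, and the gaps on $p_1,\dots,p_m$ are $(0,r_2,\dots,r_m)$. Here $r_i=q_i+\Gamma$ for $i<m$, and $r_m=q_1+(j+2)\Gamma$.
2. For $i=1,\dots,m-1$, play $p_i$ until $g(p_{i+1})=0$. This adds $r_2$ to $g(u_0)$ and leaves gaps $(r_3,\dots,r_m,0,0)$.
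3. Distribute along $v_1,\dots,v_j,p_m$, so that $W_j$ is loaded and the surplus is on $p_{m-1}$.

The new list of $q_i$ is $(r_3,\dots,r_m,r_2+\kappa_j\Gamma)$. It is a permutation of the old list with each entry increased by $\Theta(\Gamma)$.

To initialize, take $x^0=e_{u_0}$, which is a jump from the zero state. Then collect and perform stages 2 and 3. This gives a valid start with $\Psi=1$. Consequently $q_i=\Theta(\Psi)$ for all $i$ at the start of every epoch.

An epoch has $O(\Psi)$ plays of the $u_i$ and $p_i$, since $\Gamma\le q_1$. For $1\le i\le j$, the gap of $u_i$ returns to $1$, so $v_i$ is played exactly $q_1$ more times than $v_{i+1}$. The epoch therefore lasts $O(\Psi)$ steps.

The epoch gains $\Omega(\Psi^{1-1/k})$, so it increases $\Psi^{1+1/k}$ by $\Omega(\Psi)$. Summing gives $t=O(\Psi(y^t)^{1+1/k})$ at epoch starts. The length bound and the monotonicity of $\Psi$ extend this to all $t$. Theorem 1 supplies the matching upper bound. ∎

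## Appendix C. Proof of Theorem 3

For positive integers $s,d,f$ with $f\ge2$, let $[s,d,f]$ denote the gap vector
$$(4s-2.8,\ 0.7,\ 0,\ 4d-1,\ 4f-3.8).$$
The following tables result from subtracting columns of $A$.

**Short loop.** If $e=d-s>0$, then FP proceeds as follows.

| Action | Plays | Gain | Resulting gaps |
|---|---|---|---|
| 3 | $s$ | 2.8 | $(0,\ s+3.5,\ 2.8,\ 4e+1.8,\ 4f-1)$ |
| 1 | $s+4$ | 0.5 | $(0.5,\ 0,\ 4s+19.3,\ 4e+2.3,\ 4f+4s+15.5)$ |
| 2 | $4s+20$ | 0.7 | $[s+6,\ e+1,\ f+s+5]$ |

**Long loop.** If $e=s-d>0$ and $4\mid f$, then FP proceeds as follows.

| Action | Plays | Gain | Resulting gaps |
|---|---|---|---|
| 3 | $d$ | 1 | $(4e-1.8,\ d+1.7,\ 1,\ 0,\ 4f-2.8)$ |
| 4 | $f/4$ | 2.8 | $(4e+1,\ d+4.5,\ f+3.8,\ 2.8,\ 0)$ |
| 5 | $e+1$ | 3 | $(0,\ d+7.5,\ f+6.8,\ 16e+21.8,\ 3)$ |
| 1 | $d+8$ | 0.5 | $(0.5,\ 0,\ f+4d+39.3,\ 16e+22.3,\ 4d+35.5)$ |
| 2 | $f+4d+40$ | 0.7 | $[d+f/4+11,\ 4e+6,\ d+10]$ |

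Within a row, gaps are affine in time until the last play. Before both the first and the last play, every other action has gap at least $0.3$. So all plays have margin $0.3$.

We have $A\bar x=(1.4,-0.1,-1.4,-0.4,2.4)$, with gaps $(1,2.5,3.8,2.8,0)$. FP plays action 5 once, action 1 six times and action 2 thirty-two times, with the same margin, and reaches $[9,6,8]$. A long loop then gives $[19,18,16]$. This is the case $j=2$ of
$$E_j=[\,9j+1,\ \ 30j^2-70j+38,\ \ 4j+8\,].$$

From $E_j$, applying the short-loop formula $2j-4$ times gives
$$[\,21j-23,\ \ 20j-22,\ \ f_j\,],\qquad f_j=2(j-1)(15j-22).$$
Each of these loops is valid: the middle entry $e+1$ decreases to $20j-22>1$, so $e>0$ throughout. Next, $s-d=j-1>0$, and $4\mid f_j$ because $j-1$ or $15j-22$ is even. Two long loops give
$$[\,20j-11+f_j/4,\ \ 4j+2,\ \ 20j-12\,]\ \longrightarrow\ [\,9j+10,\ \ 30j^2-10j-2,\ \ 4j+12\,]=E_{j+1}.$$

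The passage from $E_j$ to $E_{j+1}$ gains $4(2j-4)+16=8j$. Up to $O(j)$, its short loops take $180j^2$ steps, and its long loops take $37.5j^2$ and $7.5j^2$ steps. So $E_j$ is reached at time $75j^3+O(j^2)$ with energy $4j^2+O(j)$. Monotonicity of $\Psi$ gives the claimed asymptotics from $\bar x$. Lemma 1 applies with $\epsilon\ge0.3-0.032>1/4$. ∎

## Appendix D. Proof of Theorem 4

Until the last step, ties are broken by a fixed priority order, and the starting gap vector is ours to choose. We write $[P]_i$ for the coefficient of $N^i$ in a polynomial $P$.

### D.1 Repeating a Trajectory with Four Actions

A *routine* consists of an integer skew-symmetric matrix $A$, a priority order, an integer vector $h\ge0$, and rational polynomials $g(N)$, $Z(N)$ and $G(N)$, the first two vector-valued. With $\tau=\mathbf 1\cdot Z$, we require $Z(0)=0$, $G(0)=0$, $h\cdot Z=\tau$, and the following behavior for all positive multiples $N$ of some fixed integer.

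> Starting from gaps $g(N)$, the first $\tau(N)$ steps of FP play each action $i$ exactly $Z_i(N)$ times, gain $G(N)$, and end at gaps $g(N)+G(N)h$.

If $G\not\equiv0$, the identity $h\cdot Z=\tau$ is automatic, because $AZ=G(\mathbf 1-h)$ and $Z^\top AZ=0$.

**Lemma 6.** *For each $k\ge1$ there is a family of routines on $4k+1$ actions, indexed by integers $L\ge1$, such that $A,h,g$ do not depend on $L$ and*
$$\deg g\le k,\quad\deg G=k,\quad\deg Z=k+1,\quad[G]_k=\Theta(L),\quad[\tau]_{k+1}=\Theta(L^2).$$

*Proof.* Given any routine, put $M=\|A\|+\max_ih_i+1$. Add four actions with increasing priorities
$$p<\text{all old actions}<o<q<r.$$
For old $i$, set
$$A_{io}=h_i-M,\qquad A_{iq}=-M,\qquad A_{ir}=0,\qquad A_{ip}=M.$$
Among the new actions, set
$$A_{qo}=1,\qquad A_{ro}=2M-2,\qquad A_{op}=2M-1,\qquad A_{rq}=A_{pr}=A_{qp}=2M.$$
Complete the matrix by skew-symmetry. Restrict $N$ to multiples of an integer for which $2M\mid G$ and $2\mid\tau$.

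For an integer $t\ge1$, let $R=2Mt+(2M-3)G$ and $t'=\tau/2+G+t+1$. The gaps evolve through the following loop.

| After | Old actions | $o$ | $q$ | $r$ | $p$ |
|---|---|---|---|---|---|
| (start) | $g$ | $(M-1)\tau-G$ | $M\tau$ | $R$ | $0$ |
| old routine | $g+Gh$ | $0$ | $G$ | $R+G$ | $M\tau+G$ |
| $G$ plays of $o$ | $g+MG\mathbf 1$ | $0$ | $0$ | $2Mt$ | $M(\tau+2G)$ |
| $t$ plays of $q$ | $g+M(G+t)\mathbf 1$ | $t$ | $0$ | $0$ | $2M(t'-1)$ |
| $t'$ plays of $r$ | $g+M(G+t+2)\mathbf 1$ | $t+(2M-2)t'+2M$ | $2M(t'+1)$ | $2M$ | $0$ |
| $G+t+2$ plays of $p$ | $g$ | $(M-1)\tau-G$ | $M\tau$ | $R+3(G+2M)$ | $0$ |

We check that FP makes these plays. A step of the old routine gains at most the old $\|A\|$, so it strictly lowers the gaps of $o$ and $q$. These gaps are therefore positive until the routine ends. The gap of $r$ is positive, and $p$ has the lowest priority and a nonnegative gap.

In the other rows, gaps are affine in time until the switch. Comparing consecutive rows shows that no action of higher priority reaches gap zero early. The only gain in these rows is $2M$. It occurs on the last play of $r$, which wins a tie against $p$.

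The loop thus gains $G+2M$ and restores the starting state, with $t$ increased by the integer $3(G+2M)/(2M)$. Start at $t=1$ and repeat the loop $LN$ times. This is a routine with gain $LN(G+2M)$ and vector $h=3e_r$. Its matrix and starting gaps do not depend on $L$. Its length is
$$LN\Big(\frac{3\tau}2+3G+6\Big)+\frac{9(G+2M)}{2M}\binom{LN}{2}.$$

Begin with the one-action routine $A=0$, $h=1$, $g=G=0$, $Z=N$. Apply the construction $k-1$ times with $L=1$, and once more with the given $L$. The degree bounds follow by induction. ∎

### D.2 Doubling the Parameter

Take a routine from Lemma 6, and call its actions *old*. Let $m=8k$. We add $m$ *early* actions, one *middle* action, and $m$ *late* actions. In the order old, early, middle, late, the matrix will be
$$\widehat A=\begin{pmatrix}A&-X&0&Y\\ X^\top&J-J^\top&-\xi&-K^\top\\ 0&\xi^\top&0&-\zeta^\top\\ -Y^\top&K&\zeta&J-J^\top\end{pmatrix},$$
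where $J$ is strictly lower triangular.

The early and late groups will each be played with the vector of durations $u(N)\in\mathbb Z^m$. Each half of $u$ consists of the $k$ consecutive blocks
$$N^k(1,1,1,1)+\Lambda N^i(1,-1,-1,1),\qquad 0\le i<k.$$
The middle action will be played $\varphi(N)=N^{k+1}-sN^k$ times. The positive integers $\Lambda$ and $s$ are chosen below. Put
$$\Gamma=G+1,\qquad \rho(N)=g(N)+G(N)h+\mathbf 1-g(2N).$$

**Lemma 7.** *We can choose $L,s,\Lambda$ and rational $X,Y,\xi,\zeta,J,K$ with the following properties. All entries of $X$ exceed $\|A\|+1$. All entries of $Y,\xi,\zeta$, and all entries of $J$ below the diagonal, are positive. Identically in $N$,*
$$\begin{aligned}
(Y-X)u(N)&=\rho(N),&&(2)\\
\zeta\cdot u(N)+\Gamma(2N)&=\xi\cdot u(2N),&&(3)\\
J^\top u(N)+\xi\varphi(N)+K^\top u(N)-X^\top Z(2N)+\Gamma(2N)\mathbf 1&=Ju(2N),&&(4)\\
J^\top u(N)+Y^\top Z(2N)+\Gamma(2N)\mathbf 1&=(K+J)u(2N)+\zeta\varphi(2N).&&(5)
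\end{aligned}$$

*Proof.* Note that $\mathbf 1\cdot u=mN^k$. From either half of $u$, a linear functional recovers $N^i$. Its entries are $O(1/\Lambda)$ for $i<k$ and $O(1)$ for $i=k$.

*Step 1: choosing $L,X,Y,\xi,\zeta$.* Let $z=[Z]_{k+1}\ge0$ and $|z|=\mathbf 1\cdot z=h\cdot z$. Solving coefficient by coefficient, define a polynomial $\psi$ of degree at most $k$ by
$$2^{k+1}|z|\,\psi(2N)-z\cdot\big(\psi(N)\mathbf 1+\rho(N)\big)=\Gamma(2N).\tag{6}$$
As $L\to\infty$, we have $[\rho]_k=[G]_kh+O(1)$. Hence
$$[\psi]_k=\frac{z\cdot[\rho]_k+2^k[G]_k}{(2^{2k+1}-1)|z|}=\Theta(L).$$
Fix $L$ so large that
$$[\psi]_k>m(\|A\|+1),\qquad [\psi\mathbf 1+\rho]_k>0,\qquad B:=z\cdot[\psi\mathbf 1+\rho]_k>2[G]_k.$$

Choose $X,Y$ with $Xu=\psi\mathbf 1$ and $Yu=\psi\mathbf 1+\rho$. To do so, use the functional $\mathbf 1/m$ for the coefficient of $N^k$ and the functionals above for lower coefficients. The entries of $X$ and $Y$ satisfy the required inequalities for all large $\Lambda$. Set $\xi=2^{k+1}X^\top z$ and $\zeta=Y^\top z$. Then (2) holds, and (3) is (6).

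*Step 2: choosing $s$.* Define
$$\begin{aligned}P(N)&=X^\top Z(2N)-\xi\varphi(N)-\Gamma(2N)\mathbf 1,\\ Q(N)&=Y^\top Z(2N)-\zeta\varphi(2N)+\Gamma(2N)\mathbf 1,\\ H(a,b)&=u(b)\cdot Q(a)-u(2a)\cdot P(b).\end{aligned}$$
The terms of degree $k+1$ cancel in $P$ and $Q$. So $H$ has degree at most $k$ in each variable. It involves $u$ only through $Xu$, $Yu$ and $\mathbf 1\cdot u$, so it does not depend on $\Lambda$. Also $H(0,0)=0$, because $Z$, $\varphi$ and $\mathbf 1\cdot u$ vanish at zero.

The coefficient of $a^kb^k$ in $H$ is affine in $s$. By (3), its slope is
$$2^kB-(B+2^k[G]_k)>0.$$
Fix $s$ so that this coefficient is positive. Dividing the coefficient of each $a^ib^j$, $(i,j)\ne(0,0)$, by $2^{i+j}-1$ gives a polynomial $f$ with
$$f(2a,2b)-f(a,b)=H(a,b).\tag{7}$$
The coefficient of $a^kb^k$ in $f$ is positive.

*Step 3: choosing $\Lambda$ and $J$.* We arrange that $u(a)^\top Ju(b)=f(a,b)$. Let $J_0$ be strictly lower triangular with ones below the diagonal, except that positions $(3,2)$ and $(4,1)$ within each block of four have value $2$.

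For $\sigma=(1,-1,-1,1)$, the sums over such a block of $(J_0)_{ij}\sigma_i$, of $(J_0)_{ij}\sigma_j$, and of $(J_0)_{ij}\sigma_i\sigma_j$ all vanish. Distinct blocks interact only through their sums. Thus $u(a)^\top J_0u(b)$ is a positive multiple of $a^kb^k$, independent of $\Lambda$.

Scale $J_0$ to match that coefficient of $f$. For every other monomial $a^ib^j$, add the appropriate multiple of an outer product of two functionals. The first recovers $a^i$ from the second half of $u$, and the second recovers $b^j$ from the first half. These corrections lie below the diagonal and are $O(1/\Lambda)$. Fix $\Lambda$ large enough to preserve all the required inequalities.

*Step 4: choosing $K$.* Equations (4) and (5) read
$$K^\top u(N)=Ju(2N)-J^\top u(N)+P(N),\qquad Ku(2N)=J^\top u(N)-Ju(2N)+Q(N).$$
Let $U$ be the $m\times(k+1)$ coefficient matrix of $u$, and let $V$ be a rational left inverse of $U$. The two equations have the form $K^\top U=C$ and $KU=D$. If $C^\top U=U^\top D$, they are solved by
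$$K=DV+V^\top C^\top-V^\top U^\top DV.$$
The condition $C^\top U=U^\top D$ says that both equations prescribe the same value for $u(b)^\top Ku(2a)$. Explicitly,
$$f(2a,2b)-f(b,2a)+u(2a)\cdot P(b)=f(a,b)-f(b,2a)+u(b)\cdot Q(a).$$
This is (7). ∎

### D.3 The Infinite Trajectory

Give the new actions increasing priorities in their listed order, all below the old actions. Take $N$ large and admissible for the routine, so that all durations are positive integers. Let $\Sigma(N)$ be the gap vector
$$\big(\,g(N)+G(N)h+\mathbf 1,\quad Ju(N),\quad \xi\cdot u(N),\quad (K+J)u(N)+\zeta\varphi(N)\,\big).$$
We claim that FP passes from $\Sigma(N)$ to $\Sigma(2N)$ in four stages.

1. *The early actions are played in order, with durations $u(N)$.* By positivity of $J$ and $\xi$, each early action, and then the middle action, reaches gap zero exactly when its turn comes. Actions that have already been played fall behind. Old gaps are positive and increasing. Late gaps are $\zeta\varphi(N)+O(N^k)>0$.

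2. *The middle action is played $\varphi(N)$ times.* Early gaps increase, and old gaps are unchanged. Late gaps strictly decrease to $Ju(N)$.

3. *The late actions are played in order, with durations $u(N)$,* for the same reason as in stage 1. The middle gap increases, and early gaps are $\xi\varphi(N)+O(N^k)>0$. Old gaps strictly decrease and, by (2), end at $g(2N)$. There has been no gain so far.

4. *The old routine runs with parameter $2N$.* The payoffs of the middle and late actions do not increase. Since the entries of $X$ exceed $\|A\|+1$, each step raises every early payoff by more than $1$ relative to the old maximum. By (4), the early payoffs finish $\mathbf 1-Ju(2N)\le\mathbf 1$ above that maximum. So they stay below it until the routine ends, when the first early action overtakes it by exactly $1$.

The total gain is $\Gamma(2N)$, and (3)–(5) show that the final gaps are $\Sigma(2N)$. This passage takes $\Theta(N^{k+1})$ steps and gains $\Theta(N^k)$. Summing over $N,2N,4N,\dots$ and using monotonicity of the energy, the first $T$ steps gain $\Theta(T^{k/(k+1)})$.

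It remains to remove the ties, which we do as in Wang (2025) and Abernethy et al. (2026). All payoff differences lie in $d^{-1}\mathbb Z$ for some integer $d$. Add distinct rational offsets in $[0,1/(2d)]$ to the starting payoffs, increasing with priority. The plays are unchanged and now have a positive margin. Finally, add a setup action to realize these starting payoffs.

The number of actions is $(4k+1)+(16k+1)+1=20k+3$. Lemma 1 supplies the neighborhood of initializations and the threshold $\eta_0$. ∎
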